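\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathcal{R}}
\def\X{\mathcal{X}}
\def\Inv{\mathit{Inv}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\halt}{halt}

\begin{document}

\title{Time-Unbounded $\epsilon$-Reach Sets of Linear Hybrid Automata with Convex Invariants: Computable Almost Everywhere, at One Exponential per Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reach set computation without a time bound for linear hybrid automata with rational data, affine dynamics, compact convex polyhedral invariant sets, and neither resets nor sliding. Only the number $N$ of discrete transitions is bounded. Determinism and transversality are not assumed. We give an algorithm that always terminates and returns $\epsilon$-reach sets for all initial states outside a set of any prescribed positive volume. It also encloses the reach set from a whole location between two polyhedral sets whose volumes are arbitrarily close. The running time is a tower of exponentials of height $N+O(1)$, and we prove that height $N-O(1)$ is necessary, using automata of dimension $4N$. In the Hausdorff distance, no algorithm approximates the reach set from a whole location, even for a certain fixed $N$ and fixed dimension. No number-theoretic or complexity-theoretic conjecture is used.
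\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{sec:intro}

\IEEEPARstart{H}{ybrid} automata describe systems in which continuous motion is interrupted by changes of mode. Safety of such a system is a property of its reach set, and exact reachability is undecidable already for piecewise constant vector fields in three dimensions \cite{amp}. One therefore looks for over-approximations that have a prescribed accuracy and whose computation is certain to terminate.

Kim, Mitra, and Kumar \cite{kmk} obtained such approximations for linear hybrid automata (LHA), meaning automata with affine dynamics on a polyhedral partition. Their result concerns a single initial state whose execution is deterministic and transversal, and it requires both a bound $N$ on the number of transitions and a bound $T$ on time. The undecidability result above explains the bound $N$. The role of $T$ is less clear. A safety requirement usually has no deadline, yet a simulation that has shown no transition for a long time does not prove that none will follow. This paper determines what can be computed when $T$ is removed, and at what cost, for LHA with convex invariant sets.

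\subsection{Related Work}

The $\delta$-complete procedures of \cite{gao} cover very general dynamics, but they bound both time and transitions, and one of their two answers refers to a perturbed system. Without a time bound, safety can be verified for systems that remain safe under perturbation \cite{franzle,ratschan}, and exact computation is possible for linear dynamics with special spectra \cite{lpy}. The recent calculus of \cite{wafa} is complete for robust reachability over unbounded time, while the safety properties it covers are bounded in time.

Unbounded time is difficult even in one location. Deciding whether a given linear trajectory ever meets a hyperplane is the Continuous Skolem Problem \cite{bell}. Chonev, Ouaknine, and Worrell \cite{cow} showed that a decision procedure would settle open problems of Diophantine approximation.

The work closest to our upper bound avoids this difficulty for a single linear system. In discrete time, Gilbert and Tan \cite{gilbert} approximated the set of states that satisfy given constraints forever, Neumann \cite{neumann} decided positivity for almost all real instances, and Akshay et al.\ \cite{akshay} decided versions that are robust in the initial state; see also \cite{tembo}. In continuous time, D'Costa et al.\ \cite{dcosta} bounded the time needed to leave a compact polytope when every trajectory leaves it. We use the familiar dominant-term analysis from this literature. These results do not follow executions through transitions, which is where the tower of exponentials arises.

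Our lower bounds use two known ideas. One is to recover integers from trigonometric functions, as in Richardson's undecidability theorem \cite{richardson}. The other is to express elementary functions by arithmetic terms \cite{mazzanti,marchenkov}.

\subsection{Challenges and Contributions}

There are three main difficulties. A finite computation must certify that a trajectory stays in a location forever. A long stay may compress many initial states into the small set on which the next step of the computation fails. Finally, a lower bound for typical initial states must perform exact arithmetic on huge integers in a compact space, without resets and without an exact starting point.

We consider LHA with rational data, compact convex invariant sets, and neither resets nor sliding, and executions with at most $N$ transitions. We prove the following.
\begin{enumerate}
\item[(i)] Time-unbounded $\epsilon$-reach sets can be computed for all initial states outside a set of any prescribed positive volume (Theorem~\ref{thm:point}).
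\item[(ii)] The reach set from a location can be approximated from inside and outside with arbitrarily small error in volume. The outer set contains the tangential and nondeterministic executions as well (Theorem~\ref{thm:volume}).
\item[(iii)] Both computations take time bounded by a tower of exponentials of height $N+O(1)$. Height $N-O(1)$ is needed even to tell whether a location is reached from no initial state or from a tenth of them (Theorem~\ref{thm:tower}).
\item[(iv)] Statement (ii) becomes false if volume is replaced by Hausdorff distance (Theorem~\ref{thm:undec}).
\end{enumerate}
We do not give an algorithm for every individual rational initial state.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:theory} derives a time horizon that suffices for most initial states, and Section~\ref{sec:algo} turns it into an algorithm. Section~\ref{sec:lower} contains the lower bounds. An example in Section~\ref{sec:example} shows that convexity cannot be dropped.

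%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries} \label{sec:pre}

Distances are taken in the $\ell_\infty$-norm, so the closed ball $\B_r(x)$ is a cube. We write $d_H$ for Hausdorff distance and $\vol$ for Lebesgue measure.

\begin{defn}
An $n$-dimensional \emph{LHA} $\A$ consists of finitely many \emph{locations} $l$, each with an \emph{invariant set} $\Inv_l\subset\mathbb{R}^n$ and a vector field $f_l(x)=A_lx+u_l$. The invariant sets are compact convex polytopes whose interiors are nonempty and pairwise disjoint. Their union is $\X$. All matrices, vectors, and facet inequalities are rational, and $L$ is their total bit length.
\end{defn}

In \cite{kmk} an invariant set may be a union of convex cells. Such an automaton fits our definition if every cell is made a location. A crossing between two cells then counts as a transition.

\begin{defn}
A \emph{trajectory} of $l$ is a solution of $\dot x=f_l(x)$, on an interval of positive and possibly infinite length, that stays in $\Inv_l$ and meets its interior. An \emph{execution} is a continuous concatenation of trajectories in which consecutive locations differ. Each change of location is a \emph{discrete transition}.
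\end{defn}

Motion that stays within the boundary of an invariant set, such as sliding, is thus not counted. Tangencies and passages through corners are allowed, so a state may have several executions. A transition is \emph{deterministic and transversal} if it occurs at a point that lies in exactly two invariant sets, in the relative interior of a facet of each, and both vector fields point strictly from the old set to the new one.

\begin{defn}
The \emph{reach set} $\R_N(x)$ is the set of all states on executions that start at $x$ and have at most $N$ transitions. For a location $l_0$, the set $\R_N(l_0)$ is defined in the same way from all executions whose first location is $l_0$. An \emph{$\epsilon$-reach set} for such a set $\R$ is a finite union $S$ of rational polytopes with $\R\subseteq S$ and $d_H(\R,S)\le\epsilon$.
\end{defn}

No bound is placed on duration. Replacing every $f_l$ by $-f_l$ gives the \emph{reversed} LHA. Its finite executions are those of $\A$ run backwards.

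Put $\exp_0(s)=s$ and $\exp_{k+1}(s)=2^{\exp_k(s)}$. The letter $c$ denotes absolute constants. A quantity is \emph{elementary} in $s$ if it is at most $\exp_c(s)$. The letter $C$ denotes positive integers of the form $\exp_c(L)$. Both $c$ and $C$ may increase from one occurrence to the next. The accuracies $\epsilon$ and $\eta$ given to an algorithm are reciprocals of integers greater than one. We fix an integer $R\le C$ with $\X\subseteq\B_R(0)$ and write $\phi^l_t$ for the flow of $f_l$.

A \emph{wall} is a hyperplane that contains a facet of an invariant set. The \emph{singular set} $\Sigma$ consists of the intersections of two distinct walls and, for each wall $H$ and each $f_l$ that is not tangent to all of $H$, the points of $H$ at which $f_l$ is tangent. It is a union of at most $C$ affine subspaces of codimension two.

\begin{lem} \label{lem:local}
Suppose that a solution of $\dot x=f_l(x)$ arrives from the interior of $\Inv_l$ at a boundary point $y$ whose distance from $\Sigma$ is at least $\rho\in(0,1]$.
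\begin{enumerate}
\item[(i)] Exactly one wall $H$ meets $\B_{\rho/C}(y)$.
\item[(ii)] Every $f_{l'}$ is either tangent to all of $H$ or has normal component of size at least $\rho/C$ at $y$. The field $f_l$ points strictly out of $\Inv_l$.
\item[(iii)] Either no execution continues beyond $y$, or all continuations begin with the same deterministic and transversal transition.
\end{enumerate}
\end{lem}
\begin{proof}
Since the data are rational, distinct parallel walls are at least $1/C$ apart, and other pairs meet at angles of at least $1/C$. This gives (i).

The normal component of $f_{l'}$ is an affine function on $H$. It is identically zero, or a constant of size at least $1/C$, or it has slope at least $1/C$ and vanishes only within $\Sigma$. In the first case $H$ is invariant under the flow. This is impossible for $f_l$, whose solution arrives from outside $H$. Hence (ii) holds.

By (i), at most one other invariant set contains $y$, and near $y$ it is the opposite half-space. It has a trajectory starting at $y$ exactly when its field points strictly inward. This proves (iii).
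\end{proof}

In the first case of (iii) we call the execution \emph{blocked}. From an interior point $x$ of an invariant set, follow the flow to its first contact with the boundary, apply Lemma~\ref{lem:local}, and repeat. Stop if the execution is blocked or if a contact point lies in $\Sigma$. We call the result the \emph{canonical execution} $x(t)$. Every execution from $x$ agrees with it as long as both are defined.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Time-Unbounded Reachability of an LHA} \label{sec:theory}

This section shows that, for most initial states, everything that happens within $N$ transitions is settled by an explicit finite time. We treat one linear flow first, then one location, and then the whole automaton.

\subsection{Recurrence of Directions under a Linear Flow}

The direction of a linear trajectory comes close to all of its future values in a time polynomial in the inverse accuracy. The averaging step below is a quantitative form of the Bohr--Jessen proof of Kronecker's theorem \cite{bohr}.

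\begin{lem} \label{lem:rec}
Let the matrix $M$ and the vector $z_0\ne0$ be rational, with bit length polynomial in $L$. Put $z(t)=e^{Mt}z_0$ and $\bar z(t)=z(t)/\|z(t)\|_1$. For every $\delta\in(0,1/2]$ and $t\ge0$ there is $s\in[0,\delta^{-C}]$ with $\|\bar z(t)-\bar z(s)\|_1\le\delta$.
\end{lem}
\begin{proof}
With $\Pi_\lambda$ the spectral projections of $M$,
\[
z(t)=\sum_{\lambda}\sum_{j\ge0}\frac{t^je^{\lambda t}}{j!}(M-\lambda)^j\Pi_\lambda z_0 .
\]
Among the nonzero terms take those with the largest $\operatorname{Re}\lambda=r$, and among these the ones with the largest $j=p$. Their sum is $t^pe^{rt}G(t)$, where
\[
G(t)=\sum_{k=1}^{d}e^{i\omega_kt}w_k .
\]
By the maximality of $p$, the $w_k$ are eigenvectors for distinct eigenvalues, so they are linearly independent.

The coefficients above, the gaps between the real parts of the eigenvalues, and the Gram determinant of the $w_k$ are algebraic numbers of degree and height at most $C$. By Liouville's inequality \cite[Sec.~1.5]{bg}, the nonzero ones have absolute value between $1/C$ and $C$. Hence, for $t\ge1$,
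\begin{equation} \label{eq:dom}
\begin{gathered}
1/C\le\|G(t)\|_1\le C,\\
\|t^{-p}e^{-rt}z(t)-G(t)\|_1\le C/t .
\end{gathered}
\end{equation}
Put $t_0=C/\delta$. If $t\le t_0$, take $s=t$. Otherwise, by (\ref{eq:dom}), it suffices to find $s\in[t_0,\delta^{-C}]$ with
\begin{equation} \label{eq:phase}
|e^{i\omega_k(s-t)}-1|\le\delta/C\qquad\text{for all }k.
\end{equation}

For an integer $m\ge1$, expand
\[
F(s)=\prod_{k=1}^d\cos^{2m}\frac{\omega_k(s-t)}{2}
=\sum_{\|\nu\|\le m}a_\nu e^{i\langle\nu,\omega\rangle(s-t)},
\]
where $\nu\in\mathbb{Z}^d$. The $a_\nu$ are nonnegative and sum to one, and $a_0\ge(2m+1)^{-d}$.

A nonzero frequency $\langle\nu,\omega\rangle$ has size at least $(Cm)^{-C}$. Indeed, after multiplication by an integer at most $C$, it is an algebraic integer of degree at most $C$. Its conjugates have size at most $Cm$, and their product has size at least one.

The terms of frequency zero contribute nonnegatively to any mean of $F$. The mean over $[t_0,t_0+W]$ is therefore at least
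\[
(2m+1)^{-d}-2(Cm)^C/W .
\]
Taking $W=4(2m+1)^d(Cm)^C$ gives an $s$ in this interval with $F(s)\ge(2m+1)^{-d}/2$. Each factor of $F(s)$ obeys the same lower bound. Since $\cos^{2m}\theta\le e^{-m\sin^2\theta}$,
\[
|e^{i\omega_k(s-t)}-1|^2\le\frac{4\,(d\ln(2m+1)+1)}{m}.
\]
The choice $m=\lceil(C/\delta)^3\rceil$ gives (\ref{eq:phase}), with $t_0+W\le\delta^{-C}$.
\end{proof}

\subsection{A Finite Horizon at a Single Location}

For $T\in[0,\infty]$, let $K_l(T)$ be the set of states $y$ with $\phi_t^l(y)\in\Inv_l$ for all real $t\in[0,T]$. It is an intersection of half-spaces, and hence convex.

\begin{lem} \label{lem:horizon}
Let $\delta,\epsilon\in(0,1/2]$. There is a horizon $T(\delta)=\delta^{-C}$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\B_\delta(y)\subseteq K_l(T(\delta))$, then $\B_{\delta/C}(y)\subseteq K_l(\infty)$.
\item[(ii)] The set $Z_l(\delta)$ of $y\in K_l(T(\delta))$ with $\B_\delta(y)\not\subseteq K_l(T(\delta))$ has volume at most $C\delta$.
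\item[(iii)] If $\B_\delta(y)\subseteq K_l(\infty)$, then for every $t\ge0$ the point $\phi^l_t(y)$ is interior to $\Inv_l$ and $\|e^{A_lt}\|\le R/\delta$. Moreover, $\phi^l_t(y)$ is within $\epsilon$ of $\phi^l_s(y)$ for some $s\in[0,(\delta\epsilon)^{-C}]$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $g\ge0$ be a facet inequality of $\Inv_l$, and write
\[
g(\phi^l_t(x))=\langle a(t),x\rangle+b(t).
\]
The vector $z=(a,b)$ solves the rational linear system $\dot a=A_l^{\top}a$, $\dot b=\langle u_l,a\rangle$. For $s\le T(\delta)$, the value $\gamma=g(\phi^l_s(y))$ satisfies $\gamma\ge\delta\|a(s)\|_1$ and $|b(s)|\le\gamma+R\|a(s)\|_1$. Thus
\[
\langle\bar z(s),(y,1)\rangle\ge\delta/(R+2).
\]
Let $T(\delta)$ be at least the bound of Lemma~\ref{lem:rec} for the accuracy $\delta'=\delta/(2R(R+2))$. Then, for all $t\ge0$ and $x\in\B_{\delta'}(y)$,
\[
\langle\bar z(t),(x,1)\rangle\ge\delta/(R+2)-R\delta'-\delta'\ge0 .
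\]

(ii) Write $K=K_l(T(\delta))$. By convexity, every $y\in Z_l(\delta)$ has $y+\delta\sigma\notin K$ for some $\sigma\in\{\pm1\}^n$. For fixed $\sigma$, such points $y\in K$ form an interval of length at most $\delta$ on each line parallel to $\sigma$. Fubini's theorem gives the bound.

(iii) The set $\phi^l_t(\B_\delta(y))$ is a neighborhood of $\phi^l_t(y)$ inside $\Inv_l\subseteq\B_R(0)$. This proves the first two claims. Let $E(t)$ be the matrix of $\phi^l_t$ in homogeneous coordinates. Its entries are at most $C/\delta$ in size, its last entry is $1$, and it solves a rational linear system. We recover $E$ from $\bar E$ by dividing by the last entry of $\bar E$, which is at least $\delta/C$. Hence, in the entrywise norm,
\[
\|E(t)-E(s)\|_1\le C\delta^{-2}\|\bar E(t)-\bar E(s)\|_1 .
\]
Now apply Lemma~\ref{lem:rec} with accuracy $\epsilon\delta^2/C$.
\end{proof}

\subsection{A Finite Horizon across Discrete Transitions}

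The set $Z_l(\delta)$ is small, but earlier motion may have concentrated the initial states in it. The next lemma limits this effect.

\begin{lem} \label{lem:jac}
Let $t>0$ and $\rho\in(0,1]$. Let $U$ be the set of states whose canonical execution is interior to an invariant set at time $t$, after at most $N$ transitions, each at distance at least $\rho$ from $\Sigma$. For every Borel set $Z$,
\[
\vol\{x\in U:x(t)\in Z\}\le e^{Ct}(C/\rho)^N\vol Z .
\]
\end{lem}
\begin{proof}
By transversality, the map $x\mapsto x(t)$ is smooth near each point of $U$. It is injective on $U$, because the canonical execution of the reversed LHA recovers $x$.

Its derivative is a product of matrix exponentials and one saltation matrix for each transition \cite{bernardo}. For a transition from $l$ to $l'$ across a wall with normal $\vec n$, differentiation of the hitting time gives this matrix as
\[
I+(f_{l'}-f_l)\,\vec n^{\top}/\langle f_l,\vec n\rangle .
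\]
Its determinant is $\langle f_{l'},\vec n\rangle/\langle f_l,\vec n\rangle$, which is at least $\rho/C$ by Lemma~\ref{lem:local}. The exponentials have total determinant at least $e^{-Ct}$. The claim follows by a change of variables.
\end{proof}

\begin{defn} \label{def:regular}
Fix $N$. A state $x\in\X$ is \emph{$\Lambda$-regular} if its distance from every wall is at least $2^{-\Lambda}$ and there is a time $t^*\le\Lambda$ with the following properties. The canonical execution stays at distance at least $2^{-\Lambda}$ from $\Sigma$ on $[0,t^*]$, it makes at most $N$ transitions before $t^*$, and at $t^*$ either
\begin{enumerate}
\item[(a)] it is blocked, or its $(N+1)$-th trajectory arrives at the boundary, or
\item[(b)] $\B_{2^{-\Lambda}}(x(t^*))\subseteq K_l(\infty)$ for its current location $l$.
\end{enumerate}
\end{defn}

The preceding lemmas combine to give the required horizon.

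\begin{thm} \label{thm:horizon}
Given an LHA, $N\ge0$, and $\eta$, define
\[
\Lambda_0=C_0(N+1)+1/\eta,\qquad\Lambda_{j+1}=2^{\Lambda_j^3},
\]
where $C_0=\exp_c(L)$ with $c$ sufficiently large. Let $\Lambda=\Lambda_{N+1}$. Then the states that are not $\Lambda$-regular have volume at most $\eta$, and
\[
\Lambda\le\exp_{N+c}(L+N+1/\eta).
\]
\end{thm}
\begin{proof}
We take $C_0$ much larger than the constants $C$ in this proof. Induction gives $4\Lambda_j^3\le\exp_j(4\Lambda_0^3)$, which proves the bound on $\Lambda$.

First discard the states within $2^{-\Lambda_0}$ of a wall. Their volume is at most $C2^{-\Lambda_0}$. Call a remaining state \emph{$j$-active} if its canonical execution makes a $j$-th transition at a time $\tau_j\le\Lambda_j$ and stays at distance at least $2^{-\Lambda_j}$ from $\Sigma$ until then. With $\tau_0=0$, all remaining states are $0$-active.

Fix $j\le N$. We show that, after discarding volume at most $2\cdot2^{-\Lambda_j}$, every $j$-active state is $\Lambda$-regular or, if $j<N$, is $(j+1)$-active. Put
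\[
\delta=2^{-\Lambda_j^2},\quad T=T(\delta)=2^{C\Lambda_j^2},\quad\rho=2^{-\Lambda_{j+1}} .
\]
For a $j$-active state, let $l$ be its location just after $\tau_j$, let $\tau^+\le\infty$ be the time of its next boundary contact, and let $t_j=\lfloor\tau_j\rfloor+1$.

Discard the state if $t_j<\tau^+$ and $x(t_j)\in Z_l(\delta)$. There are at most $\Lambda_j+1$ values of $t_j$. By Lemmas~\ref{lem:horizon}(ii) and~\ref{lem:jac}, the discarded volume is at most
\[
(\Lambda_j+1)\,e^{C(\Lambda_j+1)}(C2^{\Lambda_j})^N\,C\delta\le2^{-\Lambda_j}.
\]

If $\tau^+\le t_j+T$, set $t^*=\tau^+$. Otherwise set $t^*=t_j$. In the latter case $x(t^*)\in K_l(T)\setminus Z_l(\delta)$, so Lemma~\ref{lem:horizon}(i) gives condition (b) of Definition~\ref{def:regular}. In both cases $t^*\le2T\le\Lambda_{j+1}$.

Next discard the state if it comes within $\rho$ of $\Sigma$ at some time $t'\in[\tau_j,t^*]$. Speeds are at most $C$, so
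\[
t'-\tau_j\ge(2^{-\Lambda_j}-\rho)/C>\rho .
\]
Let $t$ be the largest multiple of $\rho$ strictly below $t'$. Then $\tau_j<t<\tau^+$, and $x(t)$ lies in the $C\rho$-neighborhood of $\Sigma$. That neighborhood has volume at most $C\rho^2$ within $\X$. Summing Lemma~\ref{lem:jac} over the possible $t$ bounds the discarded volume by
\[
(2T/\rho)\,e^{2CT}(C2^{\Lambda_j})^N\,C\rho^2\le2^{-\Lambda_j},
\]
where we used $\Lambda_{j+1}\ge T^3$.

For a state that is left, either (a) or (b) holds at $t^*$, or $j<N$ and Lemma~\ref{lem:local} makes it $(j+1)$-active. The total discarded volume is at most $(C+4)2^{-\Lambda_0}\le\eta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computing Time-Unbounded $\epsilon$-Reach Sets} \label{sec:algo}

We follow an execution by sampling, as in \cite{kmk}, and add a test that certifies that no further transition will occur. The resulting procedure may report failure, but every other answer is correct.

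\subsection{A Finite Precision Procedure for One Cube}

Let $\Lambda$ be as in Theorem~\ref{thm:horizon}, and put $\rho=2^{-\Lambda}$ and $T=T(\rho/8)$. For a sufficiently large $C_1=\exp_c(L)$, let
\[
D=2^{C_1\Lambda},\qquad e_j=\epsilon D^{2(j-N-3)}\quad(0\le j\le N+1).
\]

The new test uses the fact that $\B_r(\hat x)\subseteq K_l(T)$ holds exactly when
\begin{equation} \label{eq:depth}
\min_g\ \min_{0\le t\le T}\ \frac{g(\phi^l_t(\hat x))}{\|\nabla(g\circ\phi^l_t)\|_1}\ge r,
\end{equation}
where $g$ ranges over the facet inequalities of $\Inv_l$. For $\|\hat x\|\le C$ the quotient is $2^{CT}$-Lipschitz in $t$. Sampling therefore evaluates the left side to within $\rho/10$ in time elementary in $\Lambda$. Comparison with $3\rho/8$ gives a \emph{trapping test}. It accepts whenever $\B_{\rho/2}(\hat x)\subseteq K_l(T)$, and it accepts only if $\B_{\rho/4}(\hat x)\subseteq K_l(T)$.

The input of the procedure is a rational cube $Q$ of radius $e_0$. It fails unless $Q$ is interior to some $\Inv_l$. Otherwise it starts in that location, with $j=0$ and with $\hat x_0$ the center of $Q$.

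To follow trajectory number $j$, it computes rational samples $\hat x$ of $\phi^l_t(\hat x_j)$, with error at most $e_j$, at $t=0,e_j,2e_j,\dots$. Each sample is checked in the following order.
\begin{enumerate}
\item[1)] If $t>\Lambda+1$, or if $\hat x$ is within $\rho/2$ of $\Sigma$, fail.
\item[2)] If $\hat x$ is farther than $De_j$ from $\Inv_l$, declare an exit. Finish if $j=N$ or the execution is blocked. Otherwise pass to the next location, set $\hat x_{j+1}=\hat x$, and increase $j$.
\item[3)] If the trapping test accepts, append samples of the flow from $\hat x$ over the time interval $[0,(\rho\epsilon)^{-C}]$, with spatial spacing and error at most $\epsilon/8$, and finish.
\end{enumerate}
On finishing, the procedure returns its list of locations and the union $S_Q$ of the cubes of radius $\epsilon/2$ around all samples. The next proof explains how the decisions in step 2 are made.

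\begin{lem} \label{lem:cube}
The procedure takes time elementary in $\Lambda+1/\epsilon$.
\begin{enumerate}
\item[(i)] Suppose it finishes. Then every $x\in Q$ has a unique maximal execution with at most $N$ transitions. This execution visits exactly the listed locations, its transitions are deterministic and transversal, and $S_Q$ is an $\epsilon$-reach set for $\R_N(x)$.
\item[(ii)] If $Q$ contains a $\Lambda$-regular state, the procedure finishes.
\end{enumerate}
\end{lem}
\begin{proof}
The number of samples and their precision are elementary in $\Lambda+1/\epsilon$, and matrix exponentials can be evaluated by Taylor series. This gives the time bound.

(i) Fix $x\in Q$. Assume inductively that trajectory number $j$ of its canonical execution starts within $e_j$ of $\hat x_j$. Extend this trajectory by the flow $\phi^l$. Errors grow by a factor of at most $e^{C(\Lambda+1)}$. Hence each sample is within $\mu=De_j$ of the extended trajectory at all times within $e_j$ of its sampling time. Our parameters satisfy
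\begin{equation} \label{eq:scales}
C\mu/\rho\le e_{j+1}\le\epsilon\rho^2/C .
\end{equation}

Suppose that the trajectory reaches its first boundary contact $y$ before the procedure has stopped. By step 1, $y$ is at least $\rho/4$ from $\Sigma$. By Lemma~\ref{lem:local}, the extended trajectory is at distance at least $s\rho/C$ from $\Inv_l$ at time $s$ after the contact, for $0\le s\le\rho/C$. Unless step 1 fails, an exit is therefore declared within time $C\mu/\rho$. Conversely, a declared exit means that the extended trajectory is outside $\Inv_l$, so a contact has occurred.

It follows from (\ref{eq:scales}) that the sample at which an exit is declared is within $e_{j+1}$ of $y$. This continues the induction. By Lemma~\ref{lem:local} and (\ref{eq:scales}), exactly one wall and at most one other invariant set lie within $e_{j+1}$ of this sample. Whether the field of that set is tangent to the whole wall is decided by rational linear algebra. If it is not, its normal component has the same sign at the sample as at $y$. Thus step 2 correctly determines blocking and the next location.

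Suppose instead that the trapping test accepts. The corresponding point $y$ of the extended trajectory satisfies $\B_{\rho/8}(y)\subseteq K_l(T)$. No contact has occurred, since the extended trajectory is not interior to $\Inv_l$ between a contact and its detection. By Lemma~\ref{lem:horizon}, the trajectory from $y$ stays in the interior forever. The same lemma shows that the part of it covered in step 3 is $\epsilon/8$-dense in the whole, and that the flow from $\hat x$ stays within $C\mu/\rho\le\epsilon/8$ of it.

In either case, every sample is within $\epsilon/2$ of $\R_N(x)$, and every point of $\R_N(x)$ is within $\epsilon/2$ of a sample. This proves (i).

(ii) Apply these estimates to a $\Lambda$-regular $x\in Q$. Until the event at $t^*$ is detected, all samples are within $e_{N+1}<\rho/4$ of $x([0,t^*])$, so step 1 does not fail. In case (a) of Definition~\ref{def:regular}, step 2 finishes. In case (b), the trapping test accepts no later than the sample nearest to $t^*$.
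\end{proof}

\subsection{Reach Sets from Initial States and from a Location}

Cover $\X$ by a grid of cubes of radius $e_0$, and run the procedure on each cube. A cube on which it fails contains no $\Lambda$-regular state. Theorem~\ref{thm:horizon} and Lemma~\ref{lem:cube} thus prove our first main result.

\begin{thm} \label{thm:point}
Given an LHA with convex invariant sets, $N$, $\epsilon$, and $\eta$, one can compute in time
\begin{equation} \label{eq:time}
\exp_{N+c}(L+N+1/\epsilon+1/\eta)
\end{equation}
finitely many cubes that cover $\X$ except for volume at most $\eta$. Each cube $Q$ comes with a set $S_Q$ that is an $\epsilon$-reach set for $\R_N(x)$ for every $x\in Q$, and with the list of locations that all these states visit within $N$ transitions.
\end{thm}

\begin{rem}
Let one initial state $x$ be given through rational approximations. Apply Theorem~\ref{thm:point} with $\eta=1/2,1/3,\dots$, and search in parallel for a returned cube that has $x$ in its interior. This never gives a wrong answer, and it terminates on an open subset of $\X$ of full measure.
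\end{rem}

Theorem~\ref{thm:point} says nothing about the exceptional initial states, whose executions a safety proof must also cover. Reversing time handles all of them at once.

\begin{thm} \label{thm:volume}
Given an LHA with convex invariant sets, a location $l_0$, $N$, and $\eta$, one can compute in time $\exp_{N+c}(L+N+1/\eta)$ finite unions of rational polytopes $S^-$ and $S^+$ with
\[
S^-\subseteq\R_N(l_0)\subseteq S^+,\qquad\vol(S^+\setminus S^-)\le\eta .
\]
\end{thm}
\begin{proof}
Run the grid computation on the reversed LHA with $\epsilon=1/2$. An interior point of an invariant set belongs to $\R_N(l_0)$ exactly when some reversed execution from it visits $l_0$ within $N$ transitions. So a cube on which the procedure finishes is contained in $\R_N(l_0)$ if its list contains $l_0$, and is disjoint from $\R_N(l_0)$ otherwise.

Let $S^-$ be the union of the cubes of the first kind. Form $S^+$ by adding the intersections of the failed cubes with $\X$. These have total volume at most $\eta$.
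\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Time-Unbounded Reach Set Computation} \label{sec:lower}

We construct an LHA in which each of a number of transitions exponentiates the time spent in a location. These long stays produce a very large number, and they also drive all unused variables extremely close to exact values. A constant number of further transitions then performs an entire Turing machine computation.

\subsection{Automata Built from Stages}

Consider a list of $J$ \emph{stages}. Stage $j$ has four variables $(v_j,p_j,y_j,q_j)$, with \emph{rest values} $(1,0,1,0)$. We call $y_j$ and $q_j$ its \emph{registers}. The stage lasts until $v_j$ falls to a \emph{threshold} $\kappa_j$, which is a rational affine function of earlier registers.

The automaton has locations $1,\dots,J+1$, with
\[
\Inv_j=[-3,3]^{4J}\cap\{v_i\le\kappa_i\text{ for }i<j,\ v_j\ge\kappa_j\}.
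\]
The last inequality is omitted for $j=J+1$. These sets are convex and have disjoint interiors. Their interiors are nonempty, because every threshold used below lies in $(-1,1)$ when the registers are zero.

In location $j$, each variable $\xi$ of a later stage obeys $\dot\xi=\xi^{\rm rest}-\xi$. For each earlier stage $i$ we set $\dot v_i=-2-v_i$. The variables of stage $j$ obey one row of Table~\ref{tab:stages}, in which $a$ and $b$ are rational affine functions of earlier registers. All other derivatives are zero. In particular, a register keeps its value once its stage is over.

\begin{table*}[t]
\caption{Types of stages. The results are exact when the stage starts from its rest values.}
\label{tab:stages}
\centering
\begin{tabular}{lllll}
\toprule
Type & Dynamics & Threshold & Requirement & Result\\
\midrule
quotient & $\dot v=-a,\ \dot y=b-a$ & $0$ & $a>0,\ |b|\le a$ & $y=b/a$\\
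exponential & $\dot v=-a,\ \dot y=-y$ & $0$ & $a>0$ & $y=e^{-1/a}$\\
rotation & $\dot v=-a,\ \dot y=-q,\ \dot q=y$ & $0$ & $a>0$ & $y=\cos(1/a),\ q=\sin(1/a)$\\
angle & $\dot v=-p,\ \dot p=v,\ \dot y=-1/4$ & $\kappa$ & $|\kappa|<1$ & $y=1-(\arccos\kappa)/4$\\
logarithm & $\dot v=-v,\ \dot y=-1$ & $1/2$ & none & $y=1-\ln2$\\
test & $\dot v=-v$ & $\kappa$ & $\kappa\le1/2$ & ends if and only if $\kappa>0$\\
\bottomrule
\end{tabular}
\end{table*}

The \emph{ideal values} of a list are obtained by composing the results in the table and ignoring the tests. They lie in $[-1,1]$. For $\lambda\ge2$, we call them \emph{$\lambda$-conditioned} if all requirements hold, every rate $a$ is at least $1/\lambda$, and every angle stage has $1-|\kappa|\ge1/\lambda$.

\begin{lem} \label{lem:noise}
Fix a list of stages whose affine functions may also use constant inputs in $[0,1]$. There is a constant $c'$, depending only on the list, with the following property. Suppose that the ideal values are $\lambda$-conditioned and that all variables start within $\lambda^{-c'}$ of rest.

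Then the execution is unique, exists for all time, and passes through the stages in order by deterministic and transversal transitions. A stage that is entered fails to end only if it is a test whose actual threshold is nonpositive. Every computed register is within $1/100$ of its ideal value.
\end{lem}
\begin{proof}
Suppose that all errors are at most $\zeta$ when a stage starts, where $\zeta\lambda^2$ is sufficiently small. Implied constants depend only on the list.

A stage of one of the first three types lasts for time $v/a$, with $v$ and $a$ evaluated at its start. This time has error $O(\lambda^2\zeta)$. The explicit solutions give the same bound for the registers.

In an angle stage, $v$ and $p$ stay within $2\zeta$ of $\cos t$ and $\sin t$. The threshold is first met at a time within $O(\lambda\zeta)$ of $\arccos\kappa$, and $p>0$ at that time. A logarithm stage has error $O(\zeta)$, and a test changes no register.

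The errors of later variables only decrease. Each stage thus multiplies the error bound by $O(\lambda^2)$. Since the list is fixed, a large $c'$ keeps all errors as small as required, and keeps all variables inside $(-3,3)$.

Stage $j$ starts with $v_j>\kappa_j$. When it ends, $\dot v_j<0$ in both locations, and $\kappa_j$ is constant. Afterwards $v_j<\kappa_j$ forever. The transition point therefore lies only in $\Inv_j$ and $\Inv_{j+1}$, and the transition is deterministic and transversal. Between transitions the state is interior to its invariant set.
\end{proof}

\subsection{Integer Arithmetic with a Fixed Number of Transitions}

Let $\halt(w,s)$ be $1$ if the Turing machine with code $w$ halts on the empty input within $s$ steps, and $0$ otherwise. This function is elementary in the sense of Kalm\'ar. We use the following published theorem \cite{mazzanti,marchenkov}: \emph{every Kalm\'ar elementary function is given by a finite term built from its arguments and natural constants by addition, multiplication, remainder, and $\alpha\mapsto2^\alpha$.}

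Here $\alpha\bmod0=\alpha$. We may assume that every divisor is positive, by replacing $\beta$ in $\alpha\bmod\beta$ with $\beta+(2^\beta\bmod2)(\alpha+1)$. We store a natural number $\alpha$ as the value $[\alpha]=1/(\alpha+2)$.

\begin{lem} \label{lem:arith}
There is a fixed list of stages whose last ideal value, on inputs $[w]$ and $[s]$, is $[\halt(w,s)]$. Its ideal values are $\exp_c(w+s)$-conditioned.
\end{lem}
\begin{proof}
For $y,y'\in[-1,1]$, three quotient stages compute
\[
z=\frac{y'}{2+y},\qquad z'=\frac1{2+y},\qquad yy'=\frac{y'-2z}{z'},
\]
with rates at least $1/3$. So every fixed monomial in the registers can be placed in a register. For fixed rational polynomials $P$ and $P'$, one more stage computes $P/P'$, with rate $P'$, provided that $P'>0$ and $|P|\le P'$.

A logarithm stage and an angle stage with $\kappa=0$ make $\ln2$ and $\pi$ available as affine functions of registers. Now let $r=[\alpha]$ and $r'=[\beta]$.

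\emph{Addition and multiplication.} We have
\begin{align*}
[\alpha+\beta]&=\frac{rr'}{r+r'-2rr'},\\
[\alpha\beta]&=\frac{rr'}{(1-2r)(1-2r')+2rr'},
\end{align*}
and both denominators are at least $2rr'$.

\emph{Powers of two.} Compute $r/\ln2$ and use it as the rate of an exponential stage. The result is $z=2^{-\alpha-2}$, and $[2^\alpha]=4z/(1+8z)$.

\emph{Remainder.} Let $\beta\ge1$ and $\gamma=\alpha\bmod\beta$. For $i\in\{1,3\}$, put
\[
\psi_i=2\pi(\alpha+\beta+i/8)/\beta .
\]
After its numerator and denominator are multiplied by $rr'$, the number $1/\psi_i$ is a quotient of polynomials in the registers. A rotation stage and an angle stage then give $d_i=\arccos\cos\psi_i$.

Modulo $2\pi$, the angle $\psi_i$ equals $\varphi_i=2\pi(\gamma+i/8)/\beta\in(0,2\pi)$. Since $\beta/2$ is a multiple of $1/2$, the two angles $\varphi_i$ lie on the same side of $\pi$. Each is at least $\pi/(4\beta)$ from $\pi\mathbb{Z}$, so $1-|\cos\psi_i|\ge1/(4\beta^2)$. Moreover, $\pi-d_i=\pm(\pi-\varphi_i)$, with the same sign for both values of $i$. It follows that
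\[
(\pi-d_1)(d_3-d_1)=(\pi-\varphi_1)\frac{\pi}{2\beta},
\]
and hence
\[
\gamma=\frac\beta2-\frac18-\frac{\beta^2(\pi-d_1)(d_3-d_1)}{\pi^2}.
\]
Thus $(\pi r')^2(\gamma+2)$ is a fixed polynomial in the registers. Dividing $(\pi r')^2$ by it gives $[\gamma]$.

In each operation, $\lambda$ can be taken polynomial in $\alpha+\beta$. Compose the operations along a fixed term for $\halt$. All integers that occur are at most $\exp_c(w+s)$, which proves the lemma.
\end{proof}

\subsection{One Exponential per Discrete Transition}

It remains to supply a large integer $s$, together with the precision required by Lemma~\ref{lem:noise}, from an imprecise initial state.

\begin{lem} \label{lem:automaton}
There is an absolute constant $c_0$ for which the following holds. From $k\ge1$ and a machine code $w\ge1$ one can construct, in time polynomial in $k+\log w$, an LHA with $J=k+c_0$ stages and these properties.
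\begin{enumerate}
\item[(i)] Every execution from location $1$ extends uniquely to all time and has at most $J$ transitions, all deterministic and transversal.
\item[(ii)] If machine $w$ never halts, no such execution reaches location $J+1$, and $v_J>0$ along all of them.
\item[(iii)] If machine $w$ halts within $\exp_k(w)$ steps, then location $J+1$ is reached from at least a tenth of $\Inv_1$, by volume. In that location, $v_J\to-2$.
\end{enumerate}
\end{lem}
\begin{proof}
Stage $1$ is a quotient stage with $a=b=1$. We shrink $\Inv_1$ to the box in which $0\le v_1\le1$ and every other variable is within $1/8$ of rest. The flow stays in this box until $v_1=0$.

\emph{The chain.} Next come $k+c_1$ exponential stages, where the constant $c_1$ is chosen below. The first has rate $a_0=1/(8w)$. The result $a_i$ of the $i$-th is the rate of the next. Let $\theta_i=1/a_i$, and let $\Delta_i$ be the duration of the $i$-th. Both $v$ and $y$ start each of these stages in $[7/8,9/8]$, so
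\[
\Delta_i\ge\tfrac78\theta_{i-1},\qquad\theta_i\ge\tfrac89e^{\Delta_i}\ge2^{\theta_{i-1}} .
\]
All rates are positive, so these stages end in deterministic and transversal transitions. Put $\theta=\theta_k$. Then $\theta\ge\exp_k(8w)\ge16\exp_k(w)$, and so
\[
s:=\lfloor\theta/2\pi\rfloor\ge\exp_k(w).
\]

\emph{The computation.} The chain is followed by a fixed list of stages, whose inputs are the constant $[w]$ and the frozen register $a_k=1/\theta$. The list computes $\pi$, $\cos\theta$, and $\sin\theta$, and then runs a test with threshold $\sin\theta-1/2$. It next computes $d=\arccos\cos\theta$ and
\begin{equation} \label{eq:floor}
\frac{2\pi a_k}{1+a_k(4\pi-d)} .
\end{equation}
If $\sin\theta>0$, then $d=\theta-2\pi s$, and (\ref{eq:floor}) equals $[s]$. The list ends with the stages of Lemma~\ref{lem:arith} and a test with threshold $5/12-[\halt(w,s)]$. The ideal value of this threshold is $1/12$ if $\halt(w,s)=1$, and $-1/12$ otherwise.

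Since $w,s\le\theta$, the ideal values are $\lambda$-conditioned with $\lambda=\exp_c(\theta)$. This holds up to the first test for every $\theta$, and for the whole list if $\sin\theta\ge1/4$. At the end of the chain, the variables of the list are within $e^{-\Delta}$ of rest, where
\[
\Delta=\Delta_{k+c_1}\ge\tfrac78\exp_{c_1-1}(\theta).
\]
We choose the absolute constant $c_1$ so large that Lemma~\ref{lem:noise} applies.

The first test is then passed only if $\sin\theta\ge1/4$, and it is always passed if $\sin\theta\ge3/4$. Once it is passed, the last test is passed exactly when $\halt(w,s)=1$. This proves (i) and (ii).

\emph{The volume.} For (iii), it remains to show that $\sin\theta\ge3/4$ on a tenth of $\Inv_1$. Let $1+\xi$ be the initial value of the variable $y$ of the $k$-th chain stage, and fix all other initial coordinates. That stage starts at a time $\tau$, and neither $\tau$ nor $\Delta_k$ depends on $\xi$. We have
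\[
\theta=\frac{e^{\Delta_k}}{1+\xi e^{-\tau}},\qquad|\xi|\le\tfrac18 .
\]
Stage $1$ lasts at most one time unit, $\Delta_1\ge7$, and $\Delta_{i+1}\ge2\Delta_i$. Hence $\Delta_k\ge\tau+6$.

It follows that $\theta$ ranges monotonically over an interval of length at least $\frac14\cdot\frac{64}{81}e^6>24\pi$, and that $|d\theta/d\xi|$ varies by a factor of at most $81/49<2$. The inequality $\sin\theta\ge3/4$ holds on more than $0.22$ of each period, and so on more than a fifth of this interval. It therefore holds for at least a tenth of the values of $\xi$. Fubini's theorem completes the proof.
\end{proof}

To separate the cost of computation from the size of the output, we state the lower bound for a yes-or-no question. An instance of \textsc{Reach}$_N$ is an LHA with two locations $l_0$ and $l_f$. The task is to distinguish the following two cases, one of which is promised to hold:
\begin{itemize}
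\item within $N$ transitions, no execution from $l_0$ reaches $l_f$;
\item within $N$ transitions, executions from at least a tenth of $\Inv_{l_0}$, by volume, reach $l_f$.
\end{itemize}
As usual, $k$-EXPTIME is the class of problems solvable in time $\exp_k$ of a polynomial. TOWER allows a tower whose height is elementary in the input length \cite{schmitz}.

\begin{thm} \label{thm:tower}
There is an absolute constant $c$ such that, for every fixed $N>c$, the problem \textsc{Reach}$_N$ for LHA with convex invariant sets is in $(N+c)$-EXPTIME and is $(N-c)$-EXPTIME-hard under polynomial-time reductions. Hardness holds in dimension $4N$, with all executions from $l_0$ deterministic and transversal. If $N$ is part of the input, the problem is TOWER-complete under elementary reductions.
\end{thm}
\begin{proof}
We have $\vol\Inv_{l_0}\ge1/C$. Apply Theorem~\ref{thm:point} with $\eta=1/(20C)$ and $\epsilon=1/2$. The second case holds exactly when some returned list starts with $l_0$ and contains $l_f$. This proves both upper bounds.

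For hardness, let $k=N-c_0$, and take a language in $k$-EXPTIME. Given an input word, construct a machine that decides this word, halts if the word is accepted, and loops otherwise. Pad its code $w$ so that, if it halts, it does so within $\exp_k(w)$ steps. This takes polynomial time. Now apply Lemma~\ref{lem:automaton}, with $l_0=1$ and $l_f=J+1$.

For a language in TOWER, use the same reduction with $k$ an elementary function of the input length.
\end{proof}

\begin{rem}
By the deterministic time hierarchy theorem, the height in (\ref{eq:time}) is optimal up to an additive constant. The same holds for Theorem~\ref{thm:volume}, which decides \textsc{Reach}$_N$ when it is applied to the reversed LHA and the location $l_f$.

Treating one initial state at a time does not help. Suppose a sound procedure reads the binary digits of $x$ and returns a $1/2$-reach set within $B$ steps for all but a twentieth of $\Inv_1$. Trying all prefixes of $B$ digits and inspecting the coordinate $v_J$ decides the instances above in time exponential in $B$.
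\end{rem}

\subsection{Hausdorff Approximation from a Location}

If the initial state supplies the first rate of the chain, then very thin parts of $\Inv_1$ perform arbitrarily long computations. The Hausdorff distance is sensitive to these parts, however small their volume.

\begin{thm} \label{thm:undec}
There are fixed $n$ and $N$ for which no algorithm computes a $1/2$-reach set for $\R_N(l_0)$ from an $n$-dimensional LHA and a location $l_0$. This holds even if every execution from $l_0$ extends to all time and has at most $N$ transitions, all deterministic and transversal.
\end{thm}
\begin{proof}
Use the automaton of Lemma~\ref{lem:automaton} with $k=1$ and $N=J$. Replace the constant $a_0$ by an additional state variable with derivative zero. It ranges over $[0,1/(8w)]$ in $\Inv_1$ and over $[-3,3]$ in the other invariant sets.

A trajectory of location $1$ meets the interior of $\Inv_1$, so $a_0>0$ on every execution from that location. The proof of Lemma~\ref{lem:automaton} used only $\theta_0\ge8w$, so it applies for each such $a_0$.

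If machine $w$ never halts, then $v_J>0$ on $\R_N(1)$, and every $1/2$-reach set lies in $\{v_J\ge-1/2\}$. If it halts, then for small $a_0$ the integer $s$ exceeds its running time. Some execution then reaches location $J+1$, and every $1/2$-reach set contains a point with $v_J<-1$. Inspecting the vertices of such a set would decide the halting problem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Example with a Nonconvex Invariant Set} \label{sec:example}

Theorem~\ref{thm:point} fails for nonconvex invariant sets, even with $N=1$. Let $\X=[-4,4]^5$. Location $2$ has the invariant set
\[
\Inv_2=\X\cap\{|x_1|\le x_5,\ |x_3|\le x_5\},
\]
with $\dot x_5=1$ and all other derivatives zero. Location $1$ occupies the closure of $\X\setminus\Inv_2$, with
\[
\begin{gathered}
\dot x_1=-x_1-x_2,\qquad\dot x_2=x_1-x_2,\\
\dot x_3=-x_3-2x_4,\qquad\dot x_4=x_3-x_4,\qquad\dot x_5=-2x_5 .
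\end{gathered}
\]
Its solutions satisfy $x_1=r_1e^{-t}\cos(t+\varphi_1)$, $x_3=r_2e^{-t}\cos(\sqrt2\,t+\varphi_2)$, and $x_5=he^{-2t}$. Take $r_1,r_2\in(1,2)$ and a small $h>0$. The solution stays in $\X$, and it meets $\Inv_2$ exactly when
\begin{equation} \label{eq:example}
\max\{r_1|\cos(t+\varphi_1)|,\ r_2|\cos(\sqrt2\,t+\varphi_2)|\}\le he^{-t}
\end{equation}
for some $t\ge0$. In that case the reach set contains a point with $x_5=4$. Otherwise it lies in $\{x_5\le h\}$.

Since $\sqrt2$ is irrational, the two cosines have a common zero $t\ge0$ for a dense set of phases $(\varphi_1,\varphi_2)$. On the other hand, the phases for which (\ref{eq:example}) holds at some $t\in[j,j+1]$ lie within $O(he^{-j})$ of four segments of bounded length on the torus. Summing over $j$ shows that (\ref{eq:example}) is solvable only on a set of phases of area $O(h)$.

Thus a set of initial states of positive volume never meets $\Inv_2$, although each of them is a limit of states that do. No cube with such a state in its interior has a common $1/2$-reach set. The conclusion of Theorem~\ref{thm:point} is therefore false for small $\eta$.

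%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For rational LHA with compact convex invariant sets and neither resets nor sliding, a bound on the number of transitions is enough to approximate reach sets with guaranteed termination. The error can be measured in Hausdorff distance for all but a small volume of initial states, or in volume for a whole initial location. Up to an additive constant in the height of the tower, each transition costs exactly one exponential. Hausdorff approximation from a whole location is impossible.

The lower bound uses variables that remain exactly constant during extremely long stays in a location, and its dimension grows with $N$. It would be useful to know which restrictions on the spectra or on the dimension reduce the tower to a fixed height.

\end{document}
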